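# The Price of Peak Capacity Constraints for Deadline-Constrained Service Chains with Whole Packets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Latency-critical services require each packet to pass through a chain of functions before its deadline. When capacities bind only on average, the best timely throughput is the value of a linear program. The reliable cloud network control (RCNC) algorithm of Cai, Llorca, Tulino and Molisch uses this relaxation to steer a network with per-slot (peak) capacities. We bound how close to the relaxation any policy can come.

We consider one service with $M-1$ size-preserving, unit-workload functions hosted at prescribed nodes. Packets are indivisible and have lifetime at most $L$, capacities are at least $C$ packets per slot, and arrivals are i.i.d. with known rates and bounded burstiness. For fixed $M$ and $C$, and lifetimes equal to shortest route lengths, the worst-case ratio of average- to peak-constrained timely throughput is $\Theta(L)$ if $C=1<M$, $(\log L)^{\Theta(1)}$ if $2\le C<M$, and $\Theta(1)$ if $C\ge M$. The lower bounds use a single source and hold even for policies that know all future arrivals. For arbitrary lifetimes, we prove the upper bounds $O(L)$, $2^{O(\sqrt{\log L})}$ and $O(\log L)$, respectively.

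## I. Introduction

Augmented reality, industrial control and similar applications rely on networks that process data as well as transport it. A packet is useful only if it visits the required functions in order and reaches its destination on time. The rate of such packets is the *timely throughput*.

Cai et al. [1] characterize the timely throughput attainable under *average* capacity constraints by a lifetime-dependent flow conservation law. For *peak* constraints they propose RCNC, which tries to make the actual flow follow a solution of the relaxed problem. Their experiments on mesh and hierarchical networks show a small loss, but they give no bound on it. They develop the method for plain routing and extend it to service chains through a layered graph [2].

This leaves two questions:

- *How much of the average-constrained optimum can any peak-constrained policy guarantee?*
- *Is the answer the same for service chains as for routing?*

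We study both for whole packets. The answer to the second is no, and the reason is that different layers share the same physical links.

### A. Related Work

Singh and Kumar [3] show that the average-capacity relaxation becomes exact when capacities and arrival rates are scaled up together. Tsanikidis and Ghaderi [4] obtain a $1-O(\epsilon)$ fraction of the optimum once $C=\Omega(\epsilon^{-2}\log(L/\epsilon))$. Recent work applies constrained reinforcement learning to lifetime queues [5]. For constant $C$, the best general bound we know is the factor $O(L^{1/C})$ given by random thinning, as in column-sparse packing [6].

For *static* disjoint paths of length at most $L$, an $\Omega(L)$ integrality gap is known for a single source and destination [7], [8]; see also [9]. It does not carry over to our setting, where routes can change from slot to slot and packets can wait. Indeed, Theorem 4 shows that the dynamic gap for routing is $O(\log L)$. Our unit-capacity example uses the pairwise crossing paths of [10], and restricts switching between them by a linear order, as in [7], [11]. The additional issues here are defeating time shifts and handling capacities above one.

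Chekuri et al. [12] exploit the nested structure of deadlines to obtain a logarithmic flow-cut gap for delay-constrained unicast. That structure also motivates our Theorem 4. We convert fractional schedules into packet schedules using the confluent flow theorem of Chen et al. [13].

### B. Contributions

In the model of Section II, our contributions are as follows:

1. We show that a single function creates a gap of $\Theta(L)$ at unit capacity, and makes the peak-constrained optimum NP-hard to approximate within $L^{1-\epsilon}$.
2. For every fixed $C<M$, we construct networks whose gap grows as a power of $\log L$. No refinement of RCNC can therefore guarantee a constant fraction of the relaxation in this regime.
3. For $C\ge M$, we bound the gap by $O(M\log L)$, and by $18M$ when lifetimes equal shortest route lengths.
4. For every fixed $M$, we show that capacity two already gives a gap of $L^{o(1)}$. This improves on $O(L^{1/C})$ for every constant $C\ge2$.

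Sections II and III give the model and the main theorem. Section IV constructs the lower bounds, and Section V the policies. Section VI discusses possible extensions, and Section VII concludes. The longer proofs are in the appendices. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

## II. System Model

### A. Network and Service Model

The network is a directed graph with destination $d$, and time is slotted. Packets enter in stage 1 and must reach $d$ in stage $M$. Function $m\in[M-1]$ turns one stage-$m$ packet into one stage-$(m+1)$ packet, and is hosted on a prescribed set of nodes. Plain routing is the case $M=1$.

In each slot a packet waits, is dropped, or takes one *step*, meaning that it crosses a link or undergoes one function. A step uses one unit of a *resource*, which is a link or the processor of a hosting node. Resource $e$ has integer capacity $C_e\ge C$, shared by all stages. Packets cannot be split.

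### B. Arrival Model

A *type* $\sigma$ consists of a source node other than $d$ and a lifetime $l\le L$. A packet released in slot $t$ may take steps in slots $t,\dots,t+l-1$. The last of these is its *deadline*.

The arrival vectors $(a_\sigma(t))_\sigma$ are i.i.d. over time, with known means $\lambda_\sigma$. Burstiness alone can cause a gap [1, Remark 1], so we assume
$$\mathbb E\{a_\sigma(a_\sigma-1)\}\le2\lambda_\sigma^2,\qquad \mathbb E\{a_\sigma a_{\sigma'}\}\le2\lambda_\sigma\lambda_{\sigma'}\quad(\sigma\ne\sigma').\tag{1}$$
Independent Poisson, binomial and constant arrivals satisfy (1).

## III. Problem Formulation

A *route* $P$ of type $\sigma$ is a sequence of $|P|\le l$ steps leading from the source in stage 1 to $d$ in stage $M$. Its *slack* is $l-|P|$.

A *flow* $f$ assigns nonnegative weights to routes. The routes of type $\sigma$ have total weight at most $\lambda_\sigma$, and the load on resource $e$, counted with multiplicity, is at most $C_e$. We write $|f|$ for the total weight.

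The optimal timely throughput under average constraints is $T_{\rm avg}=\max_f|f|$, which is the path form of [1, Theorem 1]. Averaging the trajectories of delivered packets gives a flow, and choosing routes independently at random realizes any flow.

Let $T_{\rm peak}$ be the optimal timely throughput when capacities are enforced in every slot. Dividing either quantity by $\sum_\sigma\lambda_\sigma$ gives the corresponding best reliability level.

**Definition 1.** The *gap* $\Psi(M,C,L)$ is the supremum of $T_{\rm avg}/T_{\rm peak}$ over all instances with $T_{\rm avg}>0$. An instance is *tight* if every route has slack zero. The supremum over tight instances is $\Psi^\circ(M,C,L)$.

Tight instances correspond to the setting $\Delta L=0$ in the experiments of [1].

**Theorem 1.** For fixed $M$ and $C$, as $L\to\infty$:

| Regime | Tight instances, $\Psi^\circ$ | All instances, $\Psi$ |
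|---|---|---|
| $C=1<M$ | $\Theta(L)$ | $\Theta(L)$ |
| $2\le C<M$ | $(\log L)^{\Theta(1)}$ | between $(\log L)^{\Omega(1)}$ and $2^{O(\sqrt{\log L})}$ |
| $C\ge M$ | $\Theta(1)$ | $O(\log L)$ |

*Proof:* Combine Theorems 2–5 and Proposition 3 below. ∎

## IV. Limits of the Peak-Constrained Network

### A. From Ordered Tuples to Networks

We build a network from $N$ intended routes, called *tracks*, and let $M$ tracks share a link in $M$ different stages. A packet could leave its track at such a link. We arrange that doing so costs it either a function or its deadline.

**Definition 2.** An *$M$-system* on $[N]$ is a set of tuples $u=(u_1>\dots>u_M)$ with the following property. Any two tuples with a common entry are comparable coordinatewise, and they differ in every coordinate if that entry occupies different positions in them.

A subset of $[N]$ is *independent* if it contains no tuple. We write $\alpha$ for the largest size of an independent set.

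**Proposition 1.** Let $M\ge2$, $C=M-1$ and $L\ge M(M+2)N$. Every $M$-system on $[N]$ yields a tight instance with one source, lifetime $L$ and all capacities equal to $C$, such that:

1. $T_{\rm avg}\ge CN/M$ whenever the arrival rate is at least $CN/M$;
2. every peak-constrained policy has timely throughput at most $C\alpha$, for any arrivals, even if it knows them in advance.

*Proof:* See Appendix A. ∎

With $\mathrm{Binomial}(CN,1/M)$ arrivals, the gap is thus at least $N/(M\alpha)$.

**Remark 1.** The example extends to any longer chain. Host the additional functions only at $d$, with ample capacity, and add one slot of lifetime for each.

### B. Unit Capacity

**Theorem 2.** For $M\ge2$,
$$\Psi^\circ(M,1,L)\ge\tfrac12\lfloor(L-M+2)/8\rfloor.$$
Moreover, for every $\epsilon>0$, it is NP-hard to approximate $T_{\rm peak}$ within $L^{1-\epsilon}$, even with one function, one source, unit capacities and constant arrivals.

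*Proof:* The edges of any graph on $[N]$ form a 2-system. Two edges with a common entry in the same position differ in one coordinate only. Otherwise they are $(j,b)$ and $(a,j)$ with $b<j<a$. The complete graph has $\alpha=1$, so Proposition 1 and Remark 1 give the bound.

For a general graph, take $L=8N$ and $N$ arrivals per slot. Sending one packet per slot along each track of a maximum independent set is feasible, so $T_{\rm peak}=\alpha$. For every $\epsilon>0$, approximating the independence number of an $N$-vertex graph within $N^{1-\epsilon}$ is NP-hard [14]. ∎

### C. Any Capacity Below the Number of Stages

For $M\ge3$, not every hypergraph is an $M$-system. Nevertheless, there are $M$-systems in which every dense set contains a tuple.

**Proposition 2.** For all integers $M,A\ge2$, there is an $M$-system with $\log N\le(6A^2)^M$ and $\alpha/N\le2^{M+1}A^{-1/M}$.

*Proof:* See Appendix B. ∎

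**Theorem 3.** For fixed $C<M$,
$$\Psi^\circ(M,C,L)=\Omega\big((\log L)^{1/(2(C+1)^2)}\big).$$

*Proof:* By Remark 1, assume $M=C+1$. For large $L$, apply Proposition 2 with $A=\lfloor(\log L)^{1/(2M)}/3\rfloor$. Then $\log(M(M+2)N)\le(9A^2)^M\le\log L$. Proposition 1 gives a gap of at least $A^{1/M}/(M2^{M+1})$. ∎

## V. Policies for the Peak-Constrained Network

### A. Lanes and Plans

Fix an integer $c\in[C]$. Divide resource $e$ into $\lfloor C_e/c\rfloor\ge C_e/(2c)$ parallel *lanes* of capacity $c$, and let routes specify their lanes. A *unit flow* is a flow that loads each lane by at most 1. Scaling an optimal flow and spreading it evenly over the lanes gives a unit flow of value $T_{\rm avg}/(2c)$.

We first record the standard thinning bound.

**Proposition 3.** $\Psi(M,C,L)\le16L$.

*Proof:* Take $c=1$ and a unit flow $f$ of value $T_{\rm avg}/2$. Assign each packet of type $\sigma$ to a route $P$ of that type with probability $f(P)/(4L\lambda_\sigma)$. Forward it without waiting, and drop packets that meet on a lane.

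Before drops, the mean load of a lane in a slot is at most $1/(4L)$. By (1), the rate of ordered colliding pairs is at most $\frac{|f|}{4L}\cdot L\cdot\frac{2}{4L}$, which is half the admitted rate. Hence $T_{\rm peak}\ge|f|/(8L)$. ∎

To do better, we group packets into batches within which they are interchangeable. A *template* is a route together with a release slot and strictly increasing slots for its steps, none before the release. Its *placement* at $z\in\mathbb Z$ shifts all these slots by $z$.

**Definition 3.** A *plan* consists of a unit flow $g$, a template for each of its routes, and a periodic set $Z\subseteq\mathbb Z$ divided periodically into finite *batches*. Every template is placed at every $z\in Z$, subject to three conditions:

- **(P1)** No step of a batch is later than the earliest deadline in that batch.
- **(P2)** Steps starting at the same node, in the same slot and stage, belong to the same batch.
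- **(P3)** Steps starting at the same node in the same slot have at most $c$ different stages.

We allow several copies of a route, each with its own weight and template.

**Proposition 4.** If a plan has density $\zeta$ of shifts, then $T_{\rm peak}\ge\zeta|g|/9$.

*Proof:* See Appendix C. ∎

The resulting policy is causal. Once its tables are computed, each node needs only the slot number and the labels of the packets it holds.

We use two further notions to construct plans. First, a route $P$ has $|P|+1$ *visits*, one before each step and one at the end. A visit $y$ has a node, a stage, and a *residual* $r(y)$, which is the number of steps remaining.

Second, to *extract* a list of $n$ routes of positive weight, we subtract the largest possible common amount $w$ from each entry, counting repetitions. Some weight becomes zero, so repeated extraction terminates. Suppose that from each extracted list we build a route that has the type of the first entry and uses no lane more often than the list does. Giving it weight $w$ yields a new unit flow, whose value is $1/n$ times the weight removed.

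### B. Capacity at Least the Number of Stages

**Theorem 4.** If $C\ge M$, then $\Psi^\circ\le18M$ and $\Psi\le180M(\log L+2)$.

*Proof:* Take $c=M$, so that (P3) is automatic, and a unit flow $f$ of value $T_{\rm avg}/(2M)$. We use templates without waiting: in the placement at $z$, the step leaving visit $y$ occurs in slot $z-r(y)$.

Suppose visits $y,y'$ have the same node and stage, and $r(y)>r(y')$. Follow the first route up to $y$ and the second from $y'$. This *splice* has slack at least $r(y)-r(y')$. A tight instance therefore has no such pair. In that case $Z=\mathbb Z$ with singleton batches is a plan, which proves the first bound.

In general, for $h=\lfloor\log L\rfloor,\dots,0$ in turn, extract and splice pairs with $r(y)-r(y')\ge2^h$ until none is left. During round $h$, residuals at a common node and stage differ by less than $2^{h+1}$. Splicing lowers each residual by an amount in $[0,2^{h+1})$.

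With $b=2^h$, the splices of round $h$ therefore have slack at least $b-1$, and their residuals at a common node and stage differ by less than $4b$. The routes left at the end have the same properties with $b=1$.

These at most $\log L+2$ flows have total value at least $|f|/2$. Take the largest, with batches $[5bk,5bk+b)$ for $k\in\mathbb Z$. The slack gives (P1). Shifts in different batches differ by more than $4b$, which gives (P2). Apply Proposition 4 with $\zeta=1/5$. ∎

### C. Capacity Two

**Theorem 5.** For $C,M,L\ge2$,
$$\Psi^\circ\le M^{O(M^3)}(2\log L+2)^{2M^2},$$
$$\Psi\le M^{O(M^3)}(2\log L+2)^{2M^2}\,2^{O(\sqrt{M\log L})},$$
where the implied constants are absolute.

*Proof:* See Appendix D. ∎

The proof rests on a difference between two and three stages. Where two stages meet, their residuals can differ by almost any amount, as in Theorem 2. Where three meet, the middle stage constrains the other two. After passing to a subfamily of routes, the outer residual difference lies in one of only $O(M^2)$ dyadic ranges. A suitable set of shifts avoids each large range at constant cost. Small differences are separated by waiting.

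## VI. Extensions

### A. Other Service Models

The lower bounds rely on packets being indivisible. For $C\ge2$, they also rely on different nodes hosting different functions, an option that [1] mentions in its service model. Since they concern feasibility, they apply whatever the operational costs are. The upper bounds do not address cost, flow scaling or unknown arrival rates.

### B. Sharper Bounds

We have not determined the exact power of $\log L$ in the middle regime. We also leave open whether $\Psi$ has the same order as $\Psi^\circ$. In particular, the gap for plain routing with arbitrary lifetimes may be bounded.

## VII. Conclusions

We bounded the loss from enforcing capacities in every slot for a deadline-constrained service chain with whole packets. At unit capacity, one function raises the worst-case loss from at most logarithmic to linear in the lifetime. For a chain of fixed length, capacity two makes the loss subpolynomial. On tight instances, the worst-case loss is bounded independently of the lifetime exactly when the capacity is at least the number of stages.

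## Appendix A: Proof for Proposition 1

### A. The Network

Let $\Delta=M+2$, $|u|=\sum_mu_m$, and
$$\tau_m(u)=\Delta(|u|-u_m).$$
Create a source $s$, a destination $d$, and one *shared link* for each tuple $u$, all on distinct nodes.

The tuples containing $j\in[N]$ form a chain in the coordinatewise order. The position of $j$ is nondecreasing along this chain: if $u\le v$ and $u_p=j=v_q$, then $v_p\ge v_q$, so $p\le q$.

Track $j$ joins these shared links in increasing order by directed paths with private interior nodes, called *connectors*. Below, $p$ and $q$ are the positions of $j$ in $u$ and $v$.

| Connector | Number of links | Functions hosted |
|---|---|---|
| from $s$ to the first tuple $u$ | $\tau_p(u)-(p-1)$ | $1,\dots,p-1$ |
| from $u$ to the next tuple $v$ | $\Delta(\lvert v\rvert-\lvert u\rvert)-1-(q-p)$ | $p,\dots,q-1$ |
| from the last tuple $u$ to $d$ | $L-\tau_p(u)-1-(M-p)$ | $p,\dots,M-1$ |

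If $j$ is in no tuple, its track is one connector of length $L-M+1$ hosting all functions. Every connector has at least two links, and its functions are placed at one interior node. No other node hosts a function.

A packet that follows track $j$, takes each function offered and never waits enters $u$ at age $\Delta(|u|-j)$. It finishes in exactly $L$ steps.

Give each track weight $C/M$. A shared link carries $M$ tracks, and a processor serves at most $M-1$ steps of one track. This proves part 1.

### B. Delivered Packets Follow Tracks

Consider any packet delivered on time that uses a shared link. When it enters $u$ in stage $m$, define its *label* as $u_m$ and its *lateness* as its age minus $\tau_m(u)$. The bounds below allow it to wait and to skip processors.

*First connector.* The packet reaches $u$ in a stage $m\le p$, at age at least $\tau_p(u)-(p-m)$. Its lateness is at least
$$\Delta(u_m-u_p)-(p-m)\ge(\Delta-1)(p-m).$$

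*Middle connector.* Suppose the packet enters $u$ in stage $m$, takes the connector of track $j$, and enters $v$ in stage $m'$. Its lateness increases by at least
$$\Delta(v_{m'}-u_m)-(q-p)+(m'-m).\tag{2}$$
There are three cases.

- If $m'>m$, the hosted functions force $p\le m<m'\le q$. Since $u_p=j=v_q$, we have $v_{m'}-u_m\ge(m-p)+(q-m')$. Thus (2) is nonnegative, and vanishes only if $(m,m')=(p,q)$.
- If $m'=m$ and $q>p$, Definition 2 gives $v_m>u_m$. Thus (2) is positive.
- If $m'=m$ and $q=p$, then (2) is nonnegative, and vanishes only if $v_m=u_m$. Also, no tuple $w$ lies strictly between $u$ and $v$, since it would have $w_p=j$.

So lateness never decreases. If it stays constant, the label is preserved, and $v$ is the next tuple containing that label.

*Last connector.* The packet must enter it in a stage $m\ge p$, since otherwise function $m$ is unavailable. Its total delay is at least $L$, plus its lateness, plus
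$$\Delta(u_p-u_m)-(m-p)\ge(\Delta-1)(m-p).$$

Timely delivery forces all these nonnegative terms to vanish. Hence the packet has a constant label $j$ and immediately takes the first link of track $j$. It enters every tuple $u$ containing $j$ at age exactly $\Delta(|u|-j)$, and its delay is exactly $L$. The same holds trivially on a track with no tuple. In particular, the instance is tight.

### C. Counting Deliveries

Assign a delivered packet with label $j$ and release slot $t$ to *wave* $\omega=t-\Delta j$. It crosses each tuple $u$ containing $j$ in slot $\omega+\Delta|u|$.

The labels present in one wave form an independent set, since otherwise $M>C$ packets would use a link in the same slot. Each label occurs at most $C$ times in a wave, by the capacity of its first link. A wave therefore contains at most $C\alpha$ delivered packets.

Packets released during $T$ consecutive slots belong to at most $T+\Delta N$ waves. Letting $T\to\infty$ proves part 2. ∎

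## Appendix B: Proof for Proposition 2

Put $H=A^2$. By induction on $M\ge1$, we construct an $M$-system on $N$ points and a list $u^1,\dots,u^E$ of its tuples. The list may have repetitions and is sorted by coordinate sum. We maintain $N,E\le A^{(6H)^{M-1}}$ and, for every set $S$ of density $\delta$,
$$\Pr_{e\in[E]}\{u^e\subseteq S\}\ge2^{-M^2}\delta^M-\frac{2(M-1)}A.\tag{3}$$

For an independent set, (3) gives $\delta\le2^{M+1}A^{-1/M}$, so this proves the proposition. For $M=1$, take one point and one tuple.

### A. The Inductive Construction

Let $\Omega=[A]\times[E]$. The new points are the triples
$$(x,i,p)\in\Omega^H\times[H]\times[N],$$
with every product ordered lexicographically. A *block* is the interval of $N$ points with given $(x,i)$. A *cylinder* is the set of all points whose word $x$ has a given prefix.

Consider a block $(x,i)$ whose letter $x_i$ has first component $a\ge2$. For each $e\in[E]$, copy $u^e$ into this block. Then append any point $w$ of the cylinder with prefix
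$$x_1,\dots,x_{i-1},(a-1,e).\tag{4}$$
This point lies below the whole block, so the result is a decreasing $(M+1)$-tuple. The new system consists of all tuples obtained in this way.

To verify Definition 2, take two distinct new tuples with a common entry.

- *It is appended in neither.* The tuples have the same block, and indices $e\le e'$, say. If $e=e'$, only their last entries differ. If $e<e'$, then $u^e\le u^{e'}$ by the sorting, and $w<w'$ by (4). The strictness requirement is inherited.
- *It is appended in both.* The blocks differ, since the block and $w$ determine the tuple. Blocks are disjoint intervals, so the tuples are comparable.
- *It is appended in the second only.* The second block lies above the common entry, and hence above the first block. The first appended point lies below the common entry. The second tuple is thus larger in every coordinate.

Index the new list by $(x,i,e,\tilde w)$, where $a\ge2$ and $\tilde w$ is any new point. Obtain $w$ by overwriting the first $i$ letters of $\tilde w$ with (4). Then $w$ is uniform in its cylinder.

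If $N,E,A\le X$, there are at most $X^{2H+3}$ new points and at most $X^{4H+6}\le X^{6H}$ list entries. This gives the size bound.

### B. Dense Sets Contain Many Tuples

We use the standard energy-increment argument. Let $S$ have density $\delta$ among the new points. Write $\delta(x,i)$ for its density in block $(x,i)$, and $\varphi_i(x)$ for its density in the cylinder of $x_1,\dots,x_i$. Choose $x,i,e$ independently and uniformly.

The sequence $\varphi_0(x),\dots,\varphi_H(x)$ is a martingale with values in $[0,1]$. Its expected squared increments sum to at most 1. Hence
$$\mathbb E|\varphi_i(x)-\varphi_{i-1}(x)|\le H^{-1/2}=1/A.\tag{5}$$

Let $I$ indicate that the copy of $u^e$ in block $(x,i)$ lies in $S$. Let $\varphi'$ be the density of $S$ in cylinder (4). The fraction of new list entries contained in $S$ is
$$\mathbb E\{I\varphi'\mid a\ge2\}\ge\mathbb E\{\mathbf 1_{a\ge2}\,I\varphi'\}.$$

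The letter $(a-1,e)$ takes each value in $\Omega$ with probability at most $1/|\Omega|$. By (5), replacing $\varphi'$ with $\varphi_{i-1}(x)$ therefore changes the last expectation by at most $1/A$. Removing the indicator of $a\ge2$ changes it by at most another $1/A$.

Applying (3) within each block, the fraction is at least
$$2^{-M^2}\,\mathbb E\{\delta(x,i)^M\varphi_{i-1}(x)\}-\frac{2M}A.\tag{6}$$

A block with $\varphi_{i-1}(x)<\delta/2$ lies in a cylinder where $S$ has density below $\delta/2$. The maximal such cylinders are disjoint, so these blocks contribute at most $\delta/2$ to $\mathbb E\,\delta(x,i)=\delta$. The other blocks contribute at least $\delta/2$.

By Jensen's inequality, the expectation in (6) is at least $(\delta/2)^{M+1}$. Since $M^2+M+1\le(M+1)^2$, this proves (3) for $M+1$. ∎

## Appendix C: Proof for Proposition 4

We use the following theorem of Chen et al. [13].

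> Let a directed graph have sinks and nonnegative vertex demands. Suppose a flow carries all demands to the sinks, with demand plus inflow at most 1 at every vertex. Then a flow obeying the same bound carries at least one third of the total demand and uses at most one outgoing arc at each vertex.

Fix a batch, and cut each placement at its first arrival at $d$ in stage $M$. Form a graph whose vertices are the triples (lane, slot, stage) used by the batch. Join consecutive steps of each placement by an arc. The sinks are the steps that end at $d$ in stage $M$. Each placement contributes its weight as demand at its first step.

A given step of a template occupies a given slot for at most one shift. Since $g$ is a unit flow, every vertex carries at most 1. The theorem yields disjoint trees directed toward the sinks. Each carries demand $\mu\le1$, and together they carry at least a third of the batch's weight.

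Assign an arriving packet of type $\sigma$ to a placement of $P$ with the same type and release slot with probability $\eta g(P)/\lambda_\sigma$. Here $\eta$ is the fraction of demand carried from that placement's first vertex. Over all batches, these probabilities sum to at most 1. Assignments are independent, and unassigned packets are dropped.

An assigned packet follows the tree from its first vertex. When several packets require the same vertex, keep one and drop the others.

By (P1), every packet reaching a sink is on time. By (P2), each lane carries at most one packet per stage in each slot. By (P3), it carries at most $c$ packets in total.

A tree delivers one packet whenever the number $X$ assigned to it is positive. We have $\mathbb EX=\mu$. By (1) and independence over time, $\mathbb E\{X(X-1)\}\le2\mu^2$. Hence
$$\Pr\{X>0\}\ge\frac{\mu^2}{\mu+2\mu^2}\ge\frac\mu3.$$
Summing over trees and batches gives the rate $\zeta|g|/9$. ∎

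## Appendix D: Proof for Theorem 5

Throughout, $c=2$. The routes and visits *of a flow* are those of positive weight.

### A. Removing Shortcuts

Fix $\epsilon>0$. Choose a unit flow $f$ and an integer $\rho\in[L]$ that maximize $|f|\rho^\epsilon$, subject to every route of $f$ having slack at least $\rho-1$. Comparison with $\rho=1$ gives $|f|\ge T_{\rm avg}/(4L^\epsilon)$. Put
$$K=\lceil8^{1/\epsilon}\rceil,\qquad G=K\rho.$$

Say that visit $x$ *leads to* visit $x'$ if there are visits $q,p$ at a common node such that $q$ is at or after $x$ on its route, $p$ is at or before $x'$ on its route, and $r(q)\ge r(p)$. In particular, a visit leads to itself and to all later visits on its route.

**Lemma 1.** There is a flow $f_1\le f$ with $|f_1|\ge|f|/2$ whose visits have the following property. If $x$ leads to $x'$, and $y,y'$ are visits of equal stage at the nodes of $x,x'$ respectively, then
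$$r(y')-r(x')>r(y)-r(x)-G.\tag{7}$$

*Proof:* Given a violation, concatenate four pieces: the prefix ending at $y$, the piece from $x$ to $q$, the piece from $p$ to $x'$, and the suffix starting at $y'$. Delete the processing steps of the two middle pieces. The result is a route with slack at least
$$r(y)-[r(x)-r(q)]-[r(p)-r(x')]-r(y')\ge G.$$

Extract such lists of four routes until none remains. If more than $|f|/2$ were removed, the new routes would form a unit flow of value above $|f|/8$ and slack at least $G$. Since $G^\epsilon\ge8\rho^\epsilon$, this would contradict the choice of $(f,\rho)$. ∎

For a tight instance, instead take a maximum unit flow $f_1=f$, with $\epsilon=0$ and $\rho=K=G=1$. Then (7) holds because no route has positive slack. The rest of the proof covers both cases.

### B. Selecting a Few Scales

Fix a route $R$ of $f_1$, $j\in[M-1]$ and $m\in[M]$. Consider the numbers $r(y)-r(x)$, where $x$ is a visit of $R$ and $y$ is a stage-$m$ visit of $f_1$ at the same node. Define:

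- $\mathrm{hi}(R,j,m)$, their maximum over $x$ of stage at most $j$;
- $\mathrm{lo}(R,j,m)$, their minimum over $x$ of stage above $j$.

Either may be undefined. An integer $v$ has *class* 0 if $|v|<2G$, and class $\pm h$ if $2^hG\le\pm v<2^{h+1}G$ with $h\ge1$. "Undefined" is one more class.

The *signature* of $R$ lists the classes of all its hi and lo values. Restricting $f_1$ to its heaviest signature gives a flow $f_2$ with
$$|f_2|\ge|f_1|(2\log L+2)^{-2M^2}.$$

Define the *bands* $J_0=[0,4G]$ and $J_h=[2^{h-1}G,2^{h+2}G]$ for $h\ge1$. Let $\Sigma$ be the union of $J_0$ and the at most $2M^2$ bands $J_h$ for which $h$ or $-h$ occurs in the signature.

**Lemma 2.** If visits $y_i,y_j,y_k$ of $f_2$ lie at one node and have stages $i<j<k$, then $|r(y_i)-r(y_k)|\in\Sigma$.

*Proof:* Let $R_i,R_j,R_k$ be their routes, and put $D=r(y_i)-r(y_k)$. Set
$$X(R)=\mathrm{hi}(R,j,i),\qquad Y(R)=-\mathrm{lo}(R,j-1,k).$$
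Both are defined and nonnegative, because a visit can be compared with itself.

By definition, $r(y_i)-r(y_j)\le X(R_j)$ and $r(y_j)-r(y_k)\le Y(R_j)$. On $R_k$, the visit attaining $X(R_k)$ precedes $y_k$. On $R_i$, the visit attaining $Y(R_i)$ follows $y_i$. Applying (7) on these two routes gives
$$\max\{X(R_k),Y(R_i)\}-G<D\le X(R_j)+Y(R_j).$$

The classes of $X$ and $Y$ do not depend on the route. Let $h$ be the larger one. Then $-G<D<2^{h+2}G$, and $D>2^{h-1}G$ if $h\ge1$. So $|D|\in J_h$. ∎

Put $\theta=\lfloor\rho/(2M)\rfloor$ and $b=\theta+1$, so that $\rho/(2M)<b\le\rho$.

Draw a *$j$-arc* $Q\to P$ between routes of $f_2$, possibly equal, for each pair of visits $q$ of $Q$ and $p$ of $P$ at a common node such that
$$\operatorname{stage}(p)\le j<\operatorname{stage}(q),\qquad r(q)-r(p)\ge\theta.$$
This arc *exposes* the visits of $Q$ of stage above $j$ up to $q$, and the visits of $P$ of stage at most $j$ from $p$ onward.

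**Lemma 3.** If $x$ is exposed and $y$ is any visit of $f_2$ at the same node, then $|r(y)-r(x)|\in\Sigma$.

*Proof:* Let the $j$-arc $Q\to P$ expose $x$, let $m$ be the stage of $y$, and put $v=r(y)-r(x)$.

If $x$ is exposed on $Q$, then $\mathrm{lo}(Q,j,m)$ is defined. So is $\mathrm{lo}(P,j,m)$, by the common signature, and $x$ leads to the visit attaining it. By (7),
$$\mathrm{lo}(Q,j,m)\le v<\mathrm{lo}(P,j,m)+G.$$

If $x$ is exposed on $P$, the visit attaining $\mathrm{hi}(Q,j,m)$ likewise exists and leads to $x$. Therefore
$$\mathrm{hi}(Q,j,m)-G<v\le\mathrm{hi}(P,j,m).$$

In either case the two extrema have the same class $\pm h$, which implies $|v|\in J_h$. ∎

We next separate the bands into low and high ones. Consider the intervals $(F_t,12MF_t]$, where $F_t=4G(200M)^t$ and $0\le t\le2M^2$. The band $J_0$ meets none of them. Every other band has endpoint ratio 8 and meets at most one.

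Some interval therefore avoids $\Sigma$. This gives an integer $F$ with
$$4G\le F\le4G(200M)^{2M^2}$$
such that each band of $\Sigma$ is either *low*, contained in $[0,F]$, or *high*, entirely above $12MF$.

### C. Separating the Stages

In the templates below, each step has a *base visit* $y$ of $f_2$ at its starting node, and an integer *offset* $o$. In the placement at $z$, it occurs in slot $z-r(y)-o$.

**Lemma 4.** Let $n=\lceil3MF/b\rceil$. There is a unit flow $g$ with $|g|\ge|f_2|/(2(n+1)^M)$, with templates satisfying the following.

- **(T1)** All offsets lie in one interval of length $3MF$, and (P1) holds for any batch of $b$ consecutive shifts.
- **(T2)** Each step is designated *regular* or *exceptional*. A regular step has the stage of its base visit. Exceptional steps have exposed base visits, and all of them have one common stage.
- **(T3)** If two regular steps of different stages start at one node, and their base residuals differ by at most $2F$, then their values of $r+o$ differ by at least $b$.

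*Proof:* For each $j$ in turn, extract from $f_2$ walks $Q_0\to\dots\to Q_n$ of $j$-arcs until none remains.

*Case 1: at least half the weight remains.* We use the Gallai–Roy coloring argument. Color each remaining route by the vector whose $j$th entry is the length of the longest remaining walk of $j$-arcs starting there. There are at most $n^{M-1}$ colors, and no arc joins routes of the same color. Let $g$ be the heaviest color class.

Make all steps regular, based at their own visits. Release $P$ in slot $z-|P|$, and wait $2\theta$ slots after each function. The offset in stage $m$ is then $-2\theta(m-1)$, so offsets vary by at most $\rho$.

The last step occurs by slot $z-1+2\theta(M-1)$, and the deadline is at least $z+\rho-2$. Shifts in a batch differ by at most $\theta$. Since $(2M-1)\theta\le\rho-1$, (T1) follows.

If visits $p,q$ of $g$ share a node and $p$ has the lower stage, the absence of arcs gives $r(q)-r(p)\le\theta-1$. The value of $r+o$ at $p$ thus exceeds that at $q$ by at least $2\theta-(\theta-1)=b$. This is (T3).

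*Case 2: more than half the weight is removed.* Fix the index $j$ responsible for the most removed weight. For each of its extracted walks, follow $Q_0,\dots,Q_n$, switching at the visits that define the arcs. Each intermediate route is entered in a stage at most $j$ and left in a stage above $j$, so its entry precedes its exit.

Keep functions $1,\dots,j-1$ on $Q_0$ and functions $j,\dots,M-1$ on $Q_n$. Delete all other processing steps. At least $n$ steps are deleted, namely function $j$ on each of $Q_0,\dots,Q_{n-1}$. The result is a route no longer than $Q_0$. These routes form a unit flow $g$ with
$$|g|\ge\frac{|f_2|}{2(M-1)(n+1)}.$$

Base each retained step at the visit from which it was copied. Steps before function $j$ on $Q_0$, and steps after function $j$ on $Q_n$, are regular. All other steps are exceptional. They are executed in stage $j$ and have exposed base visits, which gives (T2).

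It remains to set the timing. A packet at base visit $y$ in slot $t$ has running offset $z-r(y)-t$. Release it in slot $z-|Q_0|$, so the offset starts at zero. Executing a step preserves the offset, and waiting one slot lowers it by 1. Passing a deleted step raises it by 1, and switching routes raises it by at least $\theta$.

Put $U=3F$. Before each step, wait just long enough to make the offset at most the following cap.

| Step | Cap |
|---|---|
| regular, stage $m\le j$ | $-mU$ |
| exceptional | $(M-j-1)U$ |
| regular, stage $m>j$ | $(M-m)U$ |

The initial regular steps meet their caps exactly, and the offset never falls below $-jU$. Before function $j$ is executed, switches and deletions raise it by a total of at least $n(\theta+1)\ge MU$. It therefore reaches the exceptional cap, and all later regular steps meet their caps exactly.

Regular steps of different stages thus have offsets at least $U=3F$ apart. Since $F\ge b$, (T3) follows.

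All offsets lie in $[-jU,(M-j-1)U]$. The last step occurs by slot $z-1$, and the deadline is at least $z+\rho-2$. Since $b\le\rho$, (T1) follows. ∎

### D. Choosing the Shifts

Start with the batches $[z_0,z_0+b)$, where $z_0\in6MF\,\mathbb Z$. For each high band $[S,8S]$, choose an independent uniform residue $\xi$ modulo $10S$. Keep a batch only if
$$(z_0-\xi)\bmod 10S\in[0,S/2)$$
for every high band. Each test is passed with probability at least $1/20$. Some choice of residues therefore gives a periodic set $Z$ of density
$$\zeta\ge20^{-2M^2}\frac b{6MF}.$$

For each high band, two retained batch starts differ by less than $S/2$ or by more than $19S/2$. Since $b<S/4$, two elements of $Z$ differ by less than $3S/4$ or by more than $9S$.

Now consider two steps starting at the same node in the same slot. Let their shifts be $z,z'$, and let $D$ be the absolute difference of their base residuals. By (T1), $|z-z'|$ is within $3MF$ of $D$. This has two consequences.

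**(a) If $D\in\Sigma$, then $D\le F$.** Otherwise $D$ lies in a high band $[S,8S]$. Since $3MF<S/4$, we would have $3S/4<|z-z'|<9S$, which is excluded.

**(b) If $D\le2F$, the steps belong to the same batch, and they are not two regular steps of different stages.** Indeed, $|z-z'|\le4MF<6MF-b$, so the batch is the same. Their values of $r+o$ then differ by $|z-z'|<b$, and (T3) applies.

To verify (P2), take two such steps of equal stage. If both are regular, applying (7) in both directions with $x=x'$ gives $D<G$. If one is exceptional, Lemma 3 and (a) give $D\le F$. In both cases, (b) puts them in the same batch.

To verify (P3), suppose that three steps of different stages start at one node in one slot. By (T2), at most one is exceptional.

- If none is, Lemma 2 and (a) put the base residuals of the outer two within $F$ of each other.
- If one is, Lemma 3 and (a) put both regular base residuals within $F$ of the exceptional one, and hence within $2F$ of each other.

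Both cases contradict (b). We have therefore constructed a plan.

### E. The Resulting Gap

Proposition 4 and the bounds above give
$$\frac{T_{\rm avg}}{T_{\rm peak}}\le144\,L^\epsilon(2\log L+2)^{2M^2}(n+1)^M\,20^{2M^2}\,\frac{6MF}b.$$
Since $F/b\le8MK(200M)^{2M^2}$, this is at most
$$M^{O(M^3)}(2\log L+2)^{2M^2}L^\epsilon K^{M+1}.$$

For tight instances, $L^\epsilon K^{M+1}=1$. In general, choose $\epsilon=\sqrt{M/\log L}$. Then $L^\epsilon K^{M+1}\le2^{O(\sqrt{M\log L}+M)}$, which proves the theorem. ∎
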